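# Disjunctive Closure Certificates Are Complete for Scalar Analytic Systems with Interval Initial Sets and Closed Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A closure certificate proves an ω-regular property by over-approximating the transitive closure of a transition relation. The rule is sound, but a true property need not have a certificate that a solver can represent. We prove a converse theorem in dimension one that needs no robustness or hyperbolicity assumption.

Let the dynamics be a real-analytic self-map of a compact interval, and let the initial set be a finite union of nondegenerate intervals. Then every true LTL formula in negation normal form over non-strict polynomial inequalities has a semialgebraic disjunctive closure certificate. If no boundary point of the predicates or of the initial set has a finite orbit, a piecewise constant certificate of the original, bounded kind suffices.

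For each fixed polynomial system with algebraic data and fixed predicates, we also show that these specifications are decidable. The algorithm uses finitely much information about the system, which we do not know how to compute in general. Completeness fails for a single initial point, for strict inequalities, and for a quadratic map in dimension two.

## 1 Introduction

Deductive verification of a dynamical system proceeds by fixing a template and searching it for a certificate. When the search fails, the property may be false, the template may be too small, or no finitely described certificate may exist. A converse theorem rules out the third possibility. Known converse theorems typically allow arbitrary functions as certificates, or assume that the property survives a disturbance of the dynamics. This paper gives one that does neither, for a class of nonlinear systems that includes chaotic ones.

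**Closure Certificates and Their Templates.** Murali, Trivedi, and Zamani [14] introduced closure certificates as real-valued counterparts of the transition invariants of Podelski and Rybalchenko [17]. A disjunctive version [13] splits the accepting states into finitely many parts and ranks each part separately. For polynomial systems, a semialgebraic certificate of either kind can be checked by a decision procedure for the reals. The question is therefore when a semialgebraic certificate exists.

**An Illustrative Example.** Let $f(x)=4x(1-x)$ on $[0,1]$, with every state initial, and let
$$\phi=\mathsf{GF}\,(x\le 0\ \vee\ x\ge 1/2).$$
The formula holds because $f(x)>2x$ on $(0,1/2)$. An automaton for $\neg\phi$ waits in a state $q_0$, moves at an arbitrary time to an accepting state $q_1$, and can remain there while $0<x<1/2$. Three standard arguments fail here.

- *Robustness.* An arbitrarily small disturbance can hold the state at a small positive value.
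- *Abstraction by finitely many intervals.* The interval next to $0$ has an accepting self-loop.
- *A real-valued ranking function on the product.* From a point with a dense orbit, the automaton has finite runs with arbitrarily many accepting visits.

A disjunctive closure certificate nevertheless exists. Relate $(x,q_0)$ to every state, and relate $(x,q_1)$ to $(y,q_1)$ when $0<x<1/2$ and $y\ge 2x$. The function $1/x$ drops by at least one along related accepting pairs.

**Completeness in Dimension One.** We show that this example contains the only obstruction to finite abstraction in our setting. If the specification holds, there is a finite abstraction whose spurious accepting cycles all lie beside periodic orbits that repel on that side. Rational functions rank those cycles.

The main step is that forward reachability from intervals stabilizes after finitely many steps in every automaton product, once small neighborhoods of the attracting cycles are collapsed. This holds however complicated the orbits of the individual endpoints are.

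**Contributions.** The first three results assume a compact scalar state set, an initial set made of nondegenerate intervals, and an automaton with open guards for the negated specification.

1. For analytic dynamics, we prove the stabilization result just described (Theorem 3).
2. For analytic dynamics, semialgebraic disjunctive closure certificates are complete. The certificates of [14] are complete when no threshold has a finite orbit (Theorem 4).
3. For each fixed polynomial system and labeling with algebraic data, model checking is decidable. A single algorithm serves all such systems for safety, and serves all specifications under an explicit non-recurrence condition (Theorem 5).
4. Completeness fails if any one of the assumptions on the dimension, the initial set, or the guards is dropped (Theorem 6).

**Related works.** Vector and interpolation-inspired closure certificates [15, 16] increase what a given template can prove. Chatterjee et al. [2] give witnesses for Büchi objectives that are complete when arbitrary functions are allowed. Their synthesis procedure presupposes that a polynomial witness exists. Ratschan [18] and Liu [9] obtain converse results for barrier certificates and for abstractions, respectively, under robustness assumptions.

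The closest decision problem is that of Delvenne, Kůrka, and Blondel [4], who check symbolic systems against Muller automata from sets of initial states. They obtain positive results under assumptions such as minimality or shadowing, neither of which we make. Planar piecewise affine maps simulate Turing machines [8]. For individual orbits of linear systems, model checking meets the Skolem problem, and Semënov's theorem handles special cases [1]. Rojas and Yampolsky [19] recently studied the computational capacity of the logistic family. We have not compared their results with ours, and for quadratic maps they may overlap with Theorem 5.

Our one deep input from dynamics is the theorem of Martens, de Melo, and van Strien [10]. Splitting points into one-sided germs and following intervals as a partition cuts them are standard devices of Hofbauer's theory [6]. Hofbauer and Raith [7] showed that the maximal transitive sets without periodic points of a piecewise monotone map are minimal and finite in number. Appendix A proves a related dichotomy directly, with the effectivity needed here.

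## 2 Preliminaries

A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. We call it *thick* if it has no isolated points. For a finite set $Q$, these terms apply to subsets of $\mathbb R\times Q$ one element of $Q$ at a time.

A point is *uniformly recurrent* if its orbit returns to each of its neighborhoods with bounded gaps. An infinite word is uniformly recurrent if each of its factors (finite contiguous subwords) recurs with bounded gaps.

### 2.1 Scalar Systems

A *scalar system* is a tuple $\mathfrak S=(\mathcal X,\mathcal X_0,f)$, where $\mathcal X=[a,b]$ with $a<b$, the initial set $\mathcal X_0\subseteq\mathcal X$ is thick, and $f:\mathcal X\to\mathcal X$ extends analytically to a neighborhood of $\mathcal X$.

The system comes with a labeling $\mathcal L:\mathcal X\to\Sigma$ into a finite alphabet, with semialgebraic fibers. The *thresholds* are the boundary points, relative to $\mathcal X$, of these fibers and of $\mathcal X_0$. They form a finite set $\Theta$. The system is *algebraic* if $f$ is a polynomial and its coefficients, $a$, $b$, and the thresholds are real algebraic numbers.

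### 2.2 Specifications

Let $\mathcal A=(\Sigma,Q,Q_0,\delta,Acc)$ be a nondeterministic Büchi automaton for the negation of the specification. Its *guards* are the sets
$$G(q,q')=\{x: q'\in\delta(q,\mathcal L(x))\}.$$
The product has the state set $Z=\mathcal X\times Q$ and a step $(x,q)\to(f(x),q')$ whenever $x\in G(q,q')$. Put $Z_0=\mathcal X_0\times Q_0$ and $Z_{acc}=\mathcal X\times Acc$. We say that $\mathfrak S$ is *correct* for $\mathcal A$ if no run from $Z_0$ visits $Z_{acc}$ infinitely often.

We call $\mathcal A$ *open* if its guards are open in $\mathcal X$. Suppose $\phi$ is an LTL formula in negation normal form whose literals define closed sets, such as non-strict polynomial inequalities. The tableau construction [5] for $\neg\phi$ guards each transition by a conjunction of complements of these sets, so it yields an open automaton. Any automaton becomes open when $\Theta$ is deleted from its guards. This only discards trajectories that hit a threshold exactly.

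### 2.3 Closure Certificates

**Definition 2.1 (Closure Certificates [13, 14]).** Let $\mathcal T:Z\times Z\to\mathbb R$ satisfy, for all steps $z\to z'$ and all $y\in Z$,
$$\mathcal T(z,z')\ge0,\tag{1}$$
$$\mathcal T(z',y)\ge0\implies\mathcal T(z,y)\ge0.\tag{2}$$
It is a *closure certificate* if it is bounded and there is $\xi>0$ such that, for all $z_0\in Z_0$ and $y,y'\in Z_{acc}$,
$$\mathcal T(z_0,y)\ge0\ \wedge\ \mathcal T(y,y')\ge0\implies\mathcal T(z_0,y')\le\mathcal T(z_0,y)-\xi.\tag{3}$$
A *disjunctive closure certificate* consists instead of $\mathcal T$, a finite partition $Z_1,\dots,Z_p$ of $Z_{acc}$, and functions $V_i:Z_i\to\mathbb R_{\ge0}$ such that, for all $z_0\in Z_0$ and $y,y'\in Z_i$,
$$\mathcal T(z_0,y)\ge0\ \wedge\ \mathcal T(y,y')\ge0\implies V_i(y')\le V_i(y)-1.\tag{4}$$

In [13] the $V_i$ may also depend on $z_0$, which we do not need. Conditions (1) and (2) give $\mathcal T(z_i,z_j)\ge0$ for $i<j$ along any run. Either kind of certificate therefore implies correctness.

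### 2.4 Results Used

**Theorem 1 (Martens, de Melo, and van Strien [10]; see [3, Chapters II and IV]).** *Let $f$ be a nonconstant real-analytic self-map of a compact interval.*

1. *If every iterate of $f$ is monotone on a nondegenerate interval $J$, then every point of $J$ is asymptotic to a periodic orbit.*
2. *Every periodic point $p$ of sufficiently large least period $n$ satisfies $|(f^n)'(p)|>1$.*

Part 1 is the absence of wandering intervals combined with the standard lemma on homtervals.

**Theorem 2 (Semënov [20]; see [1, Theorem 3.1]).** *Let $w$ be a computable, uniformly recurrent word with a decidable set of factors. Then it is decidable whether a given Büchi automaton accepts $w$.*

We also use Tarski's decision procedure and transfer principle for real closed fields [21], and McNaughton's determinization theorem [11].

## 3 The Closure of Intervals

In this section $f$ is *nondegenerate*, meaning that it is nonconstant and $f\circ f\ne\mathrm{id}$. An interval homeomorphism of finite order has order at most two, so analyticity gives $f^n\ne f^m$ for $n\neq m$. In particular, only countably many points have finite orbits.

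### 3.1 Germs and Traps

A *germ* is a point together with a side:
$$\Omega=\{x^+:a\le x<b\}\cup\{x^-:a<x\le b\}.$$
We call $x$ the *base* of $x^\pm$. For a semialgebraic set $S$, let $\widehat S$ contain $x^+$ when $S$ contains some interval $(x,x+\varepsilon)$, and $x^-$ when it contains some $(x-\varepsilon,x)$.

The sets $\widehat S$ are exactly the clopen sets of a compact, Hausdorff, first-countable topology on $\Omega$, the split interval. The base of a germ in $\widehat S$ lies in $S$ unless it is one of the finitely many boundary points of $S$.

The map $f$ is strictly monotone on each side of each point. It therefore induces a continuous map $\sigma:\Omega\to\Omega$, and $\sigma(\widehat S)=\widehat{f(S)}$.

Let $\gamma$ be a germ of period $m$ with base $p$. On the side $\gamma$, the map $f^m$ moves all points near $p$ strictly towards $p$, or all strictly away from it. We call $\gamma$ *attracting* or *repelling* accordingly. The type is constant along the orbit of $\gamma$. By Theorem 1, there are finitely many attracting germs.

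A *trap* is a union $U$ of pairwise disjoint open intervals $U_\gamma$, one for each attracting germ. Here $U_\gamma$ adjoins the base of $\gamma$ on the side $\gamma$, contains no critical point, and satisfies $f(U_\gamma)\subseteq U_{\sigma\gamma}$. We build a trap by taking a short interval at one germ of each attracting cycle, together with its images around the cycle. We always take it so small that each $U_\gamma$ contains no threshold and lies inside or outside each guard under discussion.

**Lemma 3.1 (Shrinking).**

1. *An infinite orbit that is asymptotic to a periodic orbit enters $U$.*
2. *For each $\varepsilon>0$ there is $N$ such that no interval $J$ of length at least $\varepsilon$ has all of $J,f(J),\dots,f^N(J)$ disjoint from $U$ and from the critical points.*

*Proof.* For part 1, suppose that $f^{nm}(x)\to p=f^m(p)$ and that the orbit of $x$ never reaches $p$. For large $n$, the side of $p$ on which $f^{nm}(x)$ lies evolves by $\sigma^m$. Hence $f^{2nm}(x)$ eventually stays on the side of one periodic germ. This germ cannot be repelling, so the orbit enters $U$.

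For part 2, every interval of length at least $\varepsilon$ contains one of finitely many fixed nondegenerate intervals. If the claim fails, all iterates of one of these avoid $U$ and the critical points. By Theorem 1, all its points are asymptotic to periodic orbits. One of them has an infinite orbit, which contradicts part 1. ∎

### 3.2 Finite Stabilization

Let $Q$ be a finite set with clopen guards $H(q,q')\subseteq\Omega$. For $S\subseteq\Omega\times Q$, put
$$\mathrm{Post}(S)=\{(\sigma\gamma,q'):(\gamma,q)\in S,\ \gamma\in H(q,q')\},\qquad \mathrm{Reach}(S)=\bigcup_{n\ge0}\mathrm{Post}^n(S).$$
The operator $\mathrm{Post}$ preserves clopen sets.

**Theorem 3 (Finite Stabilization).** *Let $f$ be nondegenerate, and suppose that the guards are disjoint from $\widehat U$. For every clopen $S$ there is $N$ with $\mathrm{Reach}(S)=\bigcup_{n\le N}\mathrm{Post}^n(S)$.*

*Proof.* Let $C$ consist of $a$, $b$, the critical points, and the endpoints of the intervals that define $U$, the guards, and $S$. Call the components of $\mathcal X\setminus C$ *cells*.

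Let $O_0\subseteq\mathcal X\times Q$ be the union of the sets (cell)$\times\{q\}$ whose germs lie in $S$. Let $O_{n+1}$ consist of the pairs $(f(x),q')$ such that $(x,q)\in O_n$, the germs at $x$ lie in $H(q,q')$, and $f(x)\notin C$. Each $O_n$ is open and semialgebraic, and $\widehat{O_n}=\mathrm{Post}^n(S)$. Put $O=\bigcup_nO_n$.

*Step 1: $O$ has finitely many components.* A component has the form $L\times\{q\}$, where $L$ is an open interval inside a cell. Call it *anchored* if $L$ shares an endpoint with its cell. There are finitely many anchored components.

Suppose a step leads from $L\times\{q\}$ into a component $L'\times\{q'\}$ that is not anchored, and let $\Delta$ be the cell of $L'$. All of $L$ satisfies the guard, so the interval $f(L)\cap\Delta$ lies in $L'$. The closure of $L'$ lies in $\Delta$ and $f(L)$ is connected, so $f(L)\subseteq L'$.

Every point of $O$ is reached from $O_0$, which lies in the anchored components. Consider the last anchored component $L\times\{q\}$ on a path to a component that is not anchored. The latter contains $f^j(L)\times\{q'\}$ for some $j$ and $q'$, where each of $L,\dots,f^{j-1}(L)$ lies in a cell outside $U$. Lemma 3.1 bounds $j$. This proves Step 1.

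Thus $\widehat O$ is clopen and $\widehat O=S\cup\mathrm{Post}(\widehat O)$. Both germs at a point of $O$ are reachable. Hence
$$E=\widehat O\setminus\mathrm{Reach}(S)$$
consists of germs at endpoints of components. It is finite and lies in the closure of $\mathrm{Reach}(S)$.

*Step 2: the germs in $E$ are periodic and repelling.* Each element of $E$ has a predecessor in $\widehat O$, and this predecessor must lie in $E$. So the projection $E'$ of $E$ to $\Omega$ satisfies $E'\subseteq\sigma(E'\setminus\widehat U)$. By counting, $\sigma$ permutes $E'$ and $E'$ misses $\widehat U$. Every attracting germ lies in $\widehat U$, which proves Step 2.

*Step 3: $E$ is empty.* Suppose not, and let $m$ be a common period of the germs in $E'$. Write $B_\varepsilon(\gamma)$ for the set of germs of the interval of length $\varepsilon$ on the side $\gamma$, and put $B_\varepsilon(E)=\bigcup_{(\gamma,q)\in E}B_\varepsilon(\gamma)\times\{q\}$.

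Choose $\varepsilon$ so small that $f^m$ is monotone and moves points away from the base on each of these intervals, and that the sets $\sigma^mB_\varepsilon(\gamma)\supseteq B_\varepsilon(\gamma)$, for $\gamma\in E'$, are pairwise disjoint. The clopen set
$$\mathrm{Post}^m\big(\widehat O\setminus B_\varepsilon(E)\big)\ \cup\ \bigcup_{n<m}\mathrm{Post}^n(S)$$
lies in $\mathrm{Reach}(S)$. It therefore misses $B_\eta(E)$ for some $\eta\in(0,\varepsilon)$.

Let $n$ be least such that $\mathrm{Post}^n(S)$ meets $B_\eta(E)$, and take a common element. Its germ lies in $B_\eta(\gamma)$ for some $\gamma\in E'$. We have $n\ge m$, and an $m$-step predecessor of this element in $\mathrm{Post}^{n-m}(S)$ must lie in $B_\varepsilon(E)$. By disjointness, the germ of the predecessor lies in $B_\varepsilon(\gamma)$ for the same $\gamma$. By repulsion, it lies in $B_\eta(\gamma)$. The predecessor is thus in $B_\eta(E)$, contradicting the choice of $n$.

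Therefore $\mathrm{Reach}(S)=\widehat O$ is compact, and finitely many of the open sets $\mathrm{Post}^n(S)$ cover it. ∎

### 3.3 Collapsing the Trap

To handle guards that meet the trap, we use *relaxed* steps. These are ordinary steps, except that a point or germ in $U_\gamma$ may move to any point or germ in $U_{\sigma\gamma}$. Guards are constant on each $U_\gamma$, so relaxed runs have the following property.

> **(R)** The automaton path of a relaxed run is also followed by the true orbit of its starting point. A relaxed run that ends outside the trap is a true run.

From now on, $\mathrm{Post}$ and $\mathrm{Reach}$ refer to relaxed steps. An open automaton acts on germs through the guards $\widehat{G(q,q')}$.

**Corollary 3.2.** *For an open automaton, $\mathrm{Reach}(S)$ is attained in finitely many steps for every clopen $S$. The set $R\subseteq Z$ of states reachable from $Z_0$ by relaxed steps is semialgebraic, is attained in finitely many steps, and satisfies $\widehat R=\mathrm{Reach}(\widehat{Z_0})$.*

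*Proof.* Theorem 3 covers the runs that take no step from $\widehat U$. Any other run takes its last step from $\widehat U$, so a whole set $\widehat{U_\gamma}\times\{q\}$ is reached at that time. There are finitely many such sets.

Let $R_n$ be the set of states reached in exactly $n$ relaxed steps. Thickness is preserved by $f$ and by intersection with an open semialgebraic set. By induction, $R_n$ is thick and $\widehat{R_n}=\mathrm{Post}^n(\widehat{Z_0})$. So for some $N$, every $R_n$ lies in the closure of $R_0\cup\dots\cup R_N$. This closure adds only finitely many points. ∎

## 4 Completeness of Closure Certificates

Take a finite partition of $\mathcal X$ into points and open intervals, called *blocks*, that refines $\mathcal X_0$ and the guards. Its *abstraction* is the graph whose nodes are the sets (block)$\times\{q\}$, with an edge wherever some step joins two nodes. We write $[z]$ for the node containing $z$. An *accepting path* starts in $Z_0$ and visits $Z_{acc}$ infinitely often.

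### 4.1 Germ Runs and Abstractions

In the next two lemmas, $f$ is nondegenerate and the automaton is open.

**Lemma 4.1.** *Suppose that no accepting germ run starts in $\widehat{Z_0}$. Then there is a partition such that neither its abstraction nor that of any refinement has an accepting path.*

*Proof.* Put
$$\mathrm{Next}(S)=\mathrm{Post}\big(\mathrm{Reach}(S)\cap(\Omega\times Acc)\big).$$
Call a clopen set $S$ *rich* if $\mathrm{Next}^k(S)\neq\emptyset$ for all $k$. If $S$ is rich, so is $\mathrm{Next}(S)$. If a finite union is rich, so is one of its members.

By Corollary 3.2, $\mathrm{Next}(S)$ is the union of the images of $S$ along finitely many automaton paths, each with an accepting penultimate state. So a rich set has a rich image along one such path.

If $\widehat{Z_0}$ were rich, repeating this choice would give an infinite accepting path of the automaton. By (R), each prefix of the path would be followed by some germ of $\mathcal X_0$. These germs form a decreasing sequence of nonempty closed sets. By compactness, one germ would follow the whole path, contrary to the hypothesis.

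Hence the decreasing clopen sets $S_k=\mathrm{Reach}(\mathrm{Next}^k(\widehat{Z_0}))$ are eventually empty. Let $\ell(x,q)$ be the largest $k$ such that $(\gamma,q)\in S_k$ for some germ $\gamma$ at $x$, and let $\ell(x,q)=-1$ if there is none.

The function $\ell$ is bounded and constant on the nodes of some partition. It is nonnegative on $Z_0$ because $\mathcal X_0$ is thick. Since guards are open, a step available at $x$ is available at every germ at $x$. So along a step from a state with $\ell\ge0$, the value of $\ell$ does not decrease, and it increases if that state is accepting. No abstraction on whose nodes $\ell$ is constant can have an accepting path. ∎

**Lemma 4.2.** *Suppose that $\mathfrak S$ is correct for $\mathcal A$. Then the bases of any accepting germ run from $\widehat{Z_0}$ form a finite orbit that contains a threshold.*

*Proof.* Let the run have bases $x_i$ and automaton states $q_i$. If no $x_i$ is a threshold, then $(x_i,q_i)$ is an accepting run from $Z_0$, which is excluded.

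Suppose that the orbit is infinite. Then the $x_i$ are distinct, so for all large $i$ they avoid $\Theta$ and the boundary points of $R$. The germ run lies in $\widehat R$. A tail of $(x_i,q_i)$ is therefore an accepting run that starts in $R$. Prefix it with a relaxed run from $Z_0$ and apply (R). This again gives an accepting run from $Z_0$. ∎

### 4.2 Constructing the Certificate

**Theorem 4 (Completeness).** *Let $\mathfrak S$ be a scalar system, with analytic dynamics and a thick initial set, and let $\mathcal A$ be open.*

1. *If no threshold has a finite orbit, then $\mathfrak S$ is correct for $\mathcal A$ if and only if there is a closure certificate that is constant on the pairs of nodes of some abstraction.*
2. *In general, $\mathfrak S$ is correct for $\mathcal A$ if and only if there is a semialgebraic disjunctive closure certificate.*

*Proof.* Soundness was noted in Section 2.3, so assume correctness.

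*Certificates from abstractions.* Suppose that some abstraction has no accepting path. Put $\mathcal T(z,y)=-1$ if no nonempty path leads from $[z]$ to $[y]$. Otherwise let $\mathcal T(z,y)$ be the number of nodes reachable from $[y]$, counting $[y]$ itself.

Conditions (1) and (2) are immediate. Under the premise of (3), the node $[y]$ is reachable and accepting, so it lies on no cycle. Hence $[y']$ reaches strictly fewer nodes than $[y]$, and (3) holds with $\xi=1$. With the accepting nodes as the parts $Z_i$, condition (4) holds vacuously.

*Degenerate maps.* If $f$ is constant or $f\circ f=\mathrm{id}$, cut $\mathcal X$ at $\Theta\cup f(\Theta)\cup\{a,b\}$. Each block maps into a block, so every abstract path is followed by a run. The construction above then proves both parts. Assume from now on that $f$ is nondegenerate.

*Part 1.* Lemma 4.2 excludes accepting germ runs, and Lemma 4.1 supplies the abstraction.

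*Part 2.* Let $P$ be the union of the periodic orbits that carry an attracting germ or on which the orbit of a threshold lands. This set is finite. For each germ $\gamma$ at a point $p\in P$, let $I_\gamma$ be $(p,p+\eta]$ or $[p-\eta,p)$, according to the side of $\gamma$. The set $I=P\cup\bigcup_\gamma I_\gamma$ is closed. For small $\eta$:

- the $I_\gamma$ are pairwise disjoint and avoid $P\cup\Theta$;
- $f(I_\gamma)\cap I\subseteq I_{\sigma\gamma}$;
- $I_\gamma\subseteq U_\gamma$ whenever $\gamma$ is attracting.

Let $I^{rep}$ be the union of the $I_\gamma$ with $\gamma$ periodic and repelling.

*Step 1: ranking $I^{rep}$.* Consider a repelling cycle $\gamma_1,\dots,\gamma_m$ of germs based in $P$, with $\sigma\gamma_j=\gamma_{j+1}$ cyclically, and let $p$ be the base of $\gamma_m$. By analyticity there are $c>0$ and an integer $r\ge1$ such that, near $p$ on the side $\gamma_m$,
$$|f^m(x)-p|\ge|x-p|+c|x-p|^r.$$
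For $h(x)=|x-p|^{-r}$, it follows that $h(x)-h(f^m(x))\to+\infty$ as $x\to p$ on that side.

On the side $\gamma_j$, put $\tilde\rho=h\circ f^{m-j}+2(m-j)$. The difference $\tilde\rho(x)-\tilde\rho(f(x))$ equals $2$ for $j<m$ and tends to $+\infty$ for $j=m$. On each side, $\tilde\rho$ has a Laurent expansion with a pole at the base, and it tends to $+\infty$ there. Deleting the positive powers gives a rational function $\rho$ with $\rho-\tilde\rho\to0$. After shrinking $\eta$, we have a semialgebraic function $\rho:I^{rep}\to\mathbb R_{\ge0}$ with
$$\rho(f(x))\le\rho(x)-1\qquad\text{whenever }x,f(x)\in I^{rep}.\tag{5}$$

*Step 2: confining accepting cycles to $I$.* Define an open automaton $\mathcal A'$ on $Q\times\{0,1,2\}$, with initial states $Q_0\times\{0\}$ and accepting states $Q\times\{2\}$. Its first coordinate runs $\mathcal A$. Its second coordinate moves as follows:

- from $0$ it moves to $1$ if the state of $\mathcal A$ is accepting, and otherwise stays;
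- from $1$ it may stay, or it may move to $2$ if $x\notin I$;
- from $2$ it returns to $0$.

An accepting germ run of $\mathcal A'$ from its initial set gives one of $\mathcal A$ whose base is outside $P$ infinitely often. By Lemma 4.2 and the definition of $P$, there is none.

Apply Lemma 4.1 to $\mathcal A'$, with a smaller trap if necessary. Refine the resulting partition by $\Theta$, $P$, the $I_\gamma$, and the set $R$ of Corollary 3.2 for $\mathcal A$. Consider the abstraction of $\mathcal A$ for this partition.

Since $R$ is closed under steps, every reachable node lies in $R$. Every closed walk through a reachable accepting node stays in $I$. Otherwise, repeating the walk forever would lift to an accepting path in the abstraction of $\mathcal A'$.

*Step 3: confining them to $I^{rep}$.* Such a closed walk either stays in $P$, or follows the intervals $I_\gamma$ along a cycle of germs.

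In the first case its nodes are single states, so it is a true accepting cycle. Suppose instead that it follows an attracting cycle. The true orbit of any point in its first block stays in the corresponding intervals $U_\gamma$, on which the guards are constant. That orbit can therefore repeat the automaton path of the walk forever.

In both cases a state of $R$ has an accepting run, which contradicts correctness by (R). So the walk stays in $I^{rep}$.

*Step 4: the certificate.* Call a strongly connected component of the abstraction *ranked* if all its blocks lie in $I^{rep}$, and write $\rho(x,q)=\rho(x)$. Put $\mathcal T(z,y)=0$ if both of the following hold, and $\mathcal T(z,y)=-1$ otherwise:

- a nonempty path leads from $[z]$ to $[y]$;
- if $[z]$ and $[y]$ lie in the same ranked component, then $\rho(y)\le\rho(z)-1$.

Condition (1) follows from (5). So does (2), because a path between two nodes of a component stays in that component.

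Let the $Z_i$ be the accepting nodes. Put $V_i=\rho$ on the nodes in $I^{rep}$ and $V_i=0$ on the others. Under the premise of (4), the node $[y]=[y']$ is reachable and lies on a closed walk. Its component is ranked by Step 3, so $V_i(y')\le V_i(y)-1$. ∎

## 5 Deciding Specifications

For algebraic systems, Theorem 4 lets us recognize correctness by enumerating certificates. To decide correctness, we also need finite evidence of every violation. We use three kinds.

Fix an algebraic system with nondegenerate $f$, and a trap with algebraic endpoints. Let $C$ consist of $a$, $b$, the thresholds, the critical points, and the endpoints of the trap. *Cells* are the components of $\mathcal X\setminus C$. The *itinerary* of a germ is the sequence of cells that it visits.

**Definition 5.1 (Exceptional Point).** A point $c\in C$ is *exceptional* if it is uniformly recurrent, it is not periodic, and the itinerary of one of its germs is a uniformly recurrent word with a decidable set of factors.

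Exceptional points have infinite orbits. Endpoints of the trap are asymptotic to periodic orbits, so they are never exceptional.

**Lemma 5.2 (Counterexamples).** *Suppose that $\mathcal A$ is open and $\mathfrak S$ is not correct for $\mathcal A$. Then $\mathcal A$ accepts the trace of an algebraic point $x\in\mathcal X_0$ whose orbit*

1. *is finite, or*
2. *enters $U$, or*
3. *meets the orbit of an exceptional point.*

The proof is in Appendix A. What matters is that the finitely many exceptional points depend on the system and not on $\mathcal A$.

**Theorem 5 (Decidability).**

1. *For each algebraic scalar system, with its labeling and thick initial set fixed, there is an algorithm that decides correctness for a given open automaton.*
2. *There is a single procedure that takes both an algebraic scalar system and an open automaton, and never answers incorrectly. It halts in each of the following cases:*
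   - *the system is correct;*
   - *the specification is a safety property, given by an automaton whose accepting states have self-loops with guard $\mathcal X$;*
   - *no threshold, critical point, or endpoint of $\mathcal X$ is uniformly recurrent without being periodic.*

*Proof.* We run several searches in parallel.

The first enumerates semialgebraic disjunctive certificates with algebraic coefficients and checks each by Tarski's procedure. Suppose that the system is correct. Theorem 4 gives a certificate with real coefficients. Once its shape is fixed, validity is a first-order condition on the coefficients, so algebraic coefficients exist by the transfer principle. Thus this search halts exactly on the correct instances.

The second enumerates algebraic points $x\in\mathcal X_0$ together with one of two kinds of evidence:

- an equality $f^n(x)=f^m(x)$ with $n\neq m$;
- an interval $J$ with algebraic endpoints and integers $t\ge0$, $m\ge1$ such that $f^t(x)\in J$, $f^m(J)\subseteq J$, and $J,\dots,f^{m-1}(J)$ avoid $\Theta$.

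In either case the trace of $x$ is an explicit ultimately periodic word, and we test whether $\mathcal A$ accepts it. This covers cases 1 and 2 of Lemma 5.2. It also covers degenerate maps, for which all orbits are finite and traces are constant on the blocks used in Theorem 4.

For part 1 we add a third search. Into its program we write, for each exceptional point $c$, the relevant germ, a decision procedure for the factors of its itinerary, and a time $s_c$ from which the orbit of $c$ avoids $C$. The itinerary is computable.

This search enumerates algebraic $x\in\mathcal X_0$ and equalities $f^t(x)=f^s(c)$ with $s\ge s_c$. The trace of such an $x$ is a known finite word followed by the letter-by-letter image of a suffix of the itinerary. Theorem 2 decides whether $\mathcal A$ accepts it. By Lemma 5.2, every violation is now found.

For part 2 we omit the third search. Under the non-recurrence condition there are no exceptional points, so it is not needed. For safety automata we also search, by Tarski's procedure, for a finite run from $Z_0$ to an accepting state. ∎

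For arbitrary initial sets and guards, the only further difficulty comes from the individual orbits of the thresholds.

**Corollary 5.3.** *Fix an algebraic system, allowing any semialgebraic initial set. Correctness for arbitrary Büchi automata is decidable given an oracle that decides, for each threshold $\theta$, which Büchi automata accept the trace of $\theta$.*

*Proof.* The degenerate case is covered by the finite abstraction in Theorem 4. Otherwise, give each threshold its own letter, and delete $\Theta$ from the initial set and the guards. The initial set becomes thick and the automaton becomes open. Theorem 5 then handles the trajectories that never hit $\Theta$.

Compute the set $R$ of this instance by iterating until it stabilizes (Corollary 3.2). Thresholds lie outside $U$. By (R), a run of the original instance can hit $\Theta$ for the first time at $(\theta,q)$ exactly when $(\theta,q)$ is initial or lies in $R$. For each such pair, ask the oracle whether the trace of $\theta$ is accepted from $q$. ∎

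## 6 Case Studies

### 6.1 The Logistic Family

Theorem 4 applies to $f(x)=\mu x(1-x)$ on $[0,1]$ for every $\mu\in[0,4]$. This includes bifurcation values, infinitely renormalizable parameters, and chaotic parameters. Theorem 5 applies when $\mu$ and the thresholds are algebraic.

In the example of Section 1, the thresholds $0$ and $1/2$ have finite orbits. A bounded certificate satisfying (3) would bound the number of accepting visits over all finite runs, so none exists. The hypothesis of Theorem 4(1) therefore cannot be removed.

### 6.2 Limits of Completeness

The definitions of Sections 2.2 and 2.3 extend verbatim to planar systems.

**Theorem 6 (Incompleteness).** *In each of the following settings there is a correct instance, with quadratic dynamics and rational data, that has no semialgebraic closure certificate of either kind:*

1. *a scalar map, an open automaton, and a single initial point;*
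2. *a scalar map, an initial interval, and an automaton that is not open;*
3. *a self-map of $[0,1]^2$, an open automaton, and a solid triangle as the initial set.*

*Proof.* Let $g(x)=4x(1-x)$. In lowest terms, $g^n(1/5)$ has denominator $5^{2^n}$. So this orbit is infinite and avoids $0$, and it satisfies $\psi=\mathsf{GF}(x\ge1/2)$. On the other hand, the points $\sin^2(\pi k/2^n)$ are dense, land on $0$, and violate $\psi$. The three instances are:

1. the map $g$, the initial set $\{1/5\}$, and the formula $\psi$;
2. the map $g$, the initial set $[0,1]$, and the formula $(x<1/5)\vee(x>1/5)\vee\psi$;
3. the map $(x,y)\mapsto(g(x),\,2y-y^2)$, the initial set $\{|x-1/5|\le y\le1/5\}$, and the formula $\mathsf F(y\ge1/2)\vee\psi$.

The third is correct because $y$ tends to $1$ unless the trajectory starts at $(1/5,0)$.

In each case the automaton for the negation has a waiting state $q$, from which it can move to an accepting loop guarded by $x<1/2$. In case 2 it first tests $x=1/5$. In case 3 all guards also require $y<1/2$.

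Suppose that $\mathcal T$ is semialgebraic and satisfies (1) and (2). Put $\mathcal T[z]=\{w:\mathcal T(z,w)\ge0\}$. A step $z\to z'$ gives $z'\in\mathcal T[z]$ and $\mathcal T[z']\subseteq\mathcal T[z]$. Let $z_0$ be the initial state with $x=1/5$, and with $y=0$ in case 3.

The set $\{z:\mathcal T[z]\subseteq\mathcal T[z_0]\}$ is semialgebraic and contains all states reachable from $z_0$. At the state $q$, and at $y=0$ in case 3, it contains infinitely many values of $x$, and hence an interval. It therefore contains a state with an accepting run.

The subsequent states $z_1,z_2,\dots$ of that run satisfy $\mathcal T(z_0,z_i)\ge0$ and $\mathcal T(z_i,z_j)\ge0$ for $i<j$. This is incompatible with (3) for bounded $\mathcal T$, and with (4). ∎

## 7 Conclusion

For scalar analytic systems with thick initial sets and open automata, correctness is equivalent to the existence of a semialgebraic disjunctive closure certificate. For each fixed algebraic system it is also decidable. The equivalence already fails for quadratic maps in dimension two.

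Our decidability result is not uniform in the system, because we cannot identify the exceptional points. Whether an algebraic system can have one at all remains open here. We also give no bound on the size of the certificates, and we do not claim that they can be taken polynomial or found by the sum-of-squares programs of [14] or the neural methods of [12].

## A Proof of Lemma 5.2

Let $(x_i,q_i)$ be an accepting run from $Z_0$. If the orbit of $x_0$ is finite, then $x_0$ is algebraic and case 1 holds. If the orbit enters $U$, then all initial points near $x_0$ follow the same automaton path, because the guards and $U$ are open. One of them is algebraic, since $\mathcal X_0$ is thick, and case 2 holds.

Assume therefore that the orbit is infinite and avoids $U$.

### A.1 A Deterministic Product

Choose $i$ such that $x_j\notin C$ for all $j\ge i$, and such that $x_i$ is not a boundary point of $R$. Choose an open interval $J\ni x_i$ inside a cell, with algebraic endpoints and with $J\times\{q_i\}\subseteq R$. This cell is outside $U$. By (R), every state of $J\times\{q_i\}$ is reached by a true run.

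Preimages of algebraic points are algebraic. So it suffices to find a point of $J$ that satisfies case 1 or 3 and whose trace is accepted from $q_i$.

Let $\mathcal D$ be a deterministic Muller automaton for the cell sequences that $\mathcal A$ accepts from $q_i$. Let $D$ be its state set and $d_0$ its initial state. It defines a continuous map
$$F(\gamma,d)=\big(\sigma\gamma,\ \delta_{\mathcal D}(d,\text{cell of }\gamma)\big)$$
on $\Omega\times D$. Put $\zeta=(x_i^+,d_0)$, and let $D_\infty$ be the set of states that occur infinitely often on the orbit of $\zeta$. This set is accepting for $\mathcal D$.

The guards of $\mathcal D$ are unions of cells, so Corollary 3.2 applies. Let $R_{\mathcal D}$ be its relaxed reachable set from $J\times\{d_0\}$. The set $\widehat{R_{\mathcal D}}$ is forward invariant under $F$. Put
$$Y=\widehat{R_{\mathcal D}}\cap\big((\Omega\setminus\widehat U)\times D_\infty\big).$$
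This set is clopen, has algebraic endpoints, and contains a tail of the orbit of $\zeta$.

A *minimal set* is a nonempty closed invariant set in which every forward orbit is dense. Call a minimal subset of $Y$ *full* if every state of $D_\infty$ occurs in it. By (R):

> **(W)** Let $y$ lie in a full minimal set. Suppose that its base is not a boundary point of $R_{\mathcal D}$ and has an orbit that avoids $C$. Then this base lies on the orbit of a point of $J$ whose trace is accepted from $q_i$.

If there are infinitely many full periodic orbits, one of them satisfies the hypotheses of (W), and case 1 holds. **Assume from now on that there are only finitely many.**

### A.2 Pulling Back Intervals

Let $y=(y_n)_{n\in\mathbb Z}$ be a two-sided orbit of $F$ in $Y$. Let $\Delta_n$ be the cell of $y_n$, and let $d$ be the state of $y_0$. The set $\alpha(y)$ of accumulation points of $y_{-n}$, as $n\to\infty$, is closed and forward invariant.

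Given an open interval $W\subseteq\Delta_0$ with $y_0\in\widehat W\times\{d\}$, define
$$W_0=W,\qquad W_n=\Delta_{-n}\cap f^{-1}(W_{n-1}).$$
Each $W_n$ is an open interval, and the germ of $y_{-n}$ lies in $\widehat{W_n}$. By Lemma 3.1, the lengths of the $W_n$ tend to zero. We use two elementary facts.

**(a)** If the closure of $W_n$ misses $C$, then $f(W_n)=W_{n-1}$. If this holds for all $n>n_0$, then replacing $W$ by $f^{n_0}(W_{n_0})$ gives $f^n(W_n)=W$ for all $n$.

**(b)** Suppose that an open interval $W''\subseteq W$ follows one cell sequence of length $k\ge1$, that this sequence takes the state $d$ to itself, and that $f^k(W'')=W$. Then $\widehat{W''}\times\{d\}$ contains a periodic point of $F$ that repeats this cell sequence. Indeed, the inverse branch of $f^k$ has a fixed point in the closure of $W$, and it permutes the one or two germs of $W$ at that point.

**Claim 1.** *Suppose that every neighborhood of $y_0$ contains a point whose forward orbit stays in $Y$, visits every state of $D_\infty$, and accumulates at a point of $\alpha(y)$. Then $y_0\in\alpha(y)$.*

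*Proof.* Suppose not, and choose $W$ so that $\widehat W\times\{d\}$ misses $\alpha(y)$. We first show:

> $(*)$ Each point $s\in\mathcal X$ lies in the closure of $W_n$ for only finitely many $n$.

Otherwise, pass to infinitely many such $n$ for which $y_{-n}$ has a fixed state $d'$ and its germ lies on a fixed side of $s$, say the right. Then $s^+\in\widehat{W_n}$ for these $n$, and $y_{-n}\to(s^+,d')$. So $(s^+,d')\in\alpha(y)$, while $F^n(s^+,d')\in\widehat W\times\{d\}$. This contradicts the invariance of $\alpha(y)$ and proves $(*)$.

By $(*)$ and (a), we may assume that $f^n(W_n)=W$ for all $n$.

Let $S$ be the set of points $F^t(w)$ such that $w\in\widehat W\times\{d\}$ and the points $w,\dots,F^{t-1}(w)$ lie in $Y$ and show every state of $D_\infty$. Apply Theorem 3 to $\mathcal D$, with its guards restricted to $Y$ and with the set of visited states recorded. It shows that bounded values of $t$ suffice. Hence $S$ is a finite union of clopen sets $F^t(\widehat{W'}\times\{d\})$. Here $W'\subseteq W$ is an open interval that follows a single cell sequence for $t$ steps, and all its germs have the stated property.

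By hypothesis, $S$ contains a tail of an orbit that accumulates at a point of $\alpha(y)$. Since $S$ is clopen, it contains that point, and hence $y_{-n}$ for infinitely many $n$. So does one of the sets $F^t(\widehat{W'}\times\{d\})$. By $(*)$ at the endpoints of $f^t(W')$, we have $W_n\subseteq f^t(W')$ for all large such $n$.

Apply (b) to $W''=W'\cap f^{-t}(W_n)$, with $k=t+n$. In each round, the resulting periodic orbit spends $t$ steps in $Y$ and shows all of $D_\infty$. It then follows the cells and states of $y_{-n},\dots,y_{-1}$. It stays in $\widehat{R_{\mathcal D}}$ by invariance, so it is a full periodic orbit in $Y$.

Finally, there is $j_0$ such that, for all $j\ge j_0$, we have $y_{-j}\notin\widehat W\times\{d\}$ and $W_j$ contains no endpoint of $W$. The periodic orbit therefore meets $\widehat W\times\{d\}$ but avoids it for at least $n-j_0$ consecutive steps. So there are full periodic orbits of unbounded period, a contradiction. ∎

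**Claim 2.** *Every infinite full minimal set $M$ contains a point based in $C$.*

*Proof.* Otherwise, by compactness, the bases of $M$ keep a positive distance from $C$. Choose $y_0\in M$ whose base is not a boundary point of $R_{\mathcal D}$. Since $F(M)=M$, it extends to a two-sided orbit $y$ in $M$. Take $W$ around the base of $y_0$, with $\widehat W\times\{d\}\subseteq Y$.

Each $W_n$ contains the base of $y_{-n}$, so its closure misses $C$ for large $n$. By (a), we may assume that $f^n(W_n)=W$ for all $n$, with the base of $y_0$ still in $W$.

Since $\alpha(y)=M$ contains $y_0$, there are infinitely many $n$ for which $y_{-n}$ has state $d$ and $W_n\subseteq W$. For each, (b) gives a periodic orbit in $Y$ with a germ in $\widehat{W_n}$. This orbit is full when $n$ is large.

One full periodic orbit must then occur for infinitely many $n$. So the bases of the $y_{-n}$ accumulate at a periodic point of $f$, and $M$ contains a point with a finite orbit. This is impossible in an infinite minimal set. ∎

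Distinct minimal sets are disjoint. Hence there are finitely many full minimal sets, and each contains a point with an algebraic base.

**Claim 3.** *Let $L$ be the set of forward accumulation points of an orbit, or the set $\alpha(y)$ of a two-sided orbit. If $L$ is not minimal, it contains a two-sided orbit $y'$ with $y'_0\notin\alpha(y')$.*

*Proof.* Take a minimal set $M\subsetneq L$ and a clopen set $B\supseteq M$ that does not contain $L$. Arbitrarily far out in the relevant direction of time, the orbit has arbitrarily long stays in $B$ and also has points outside $B$. Center the orbit at the exits from longer and longer stays, and take a diagonal limit. The result is a two-sided orbit $y'$ in $L$ with $y'_0\notin B$ and $y'_{-n}\in B$ for all $n\ge1$. Thus $\alpha(y')\subseteq B$ misses $y'_0$. ∎

### A.3 The Exceptional Point

Let $\Lambda\subseteq Y$ be the set of accumulation points of the orbit of $\zeta$. Every two-sided orbit in $\Lambda$ satisfies the hypothesis of Claim 1, as late points on the orbit of $\zeta$ show. By Claim 3, the set $\Lambda$ is minimal. It is full by the definition of $D_\infty$. It is infinite by Lemma 3.1, because the orbit of $x_i$ is infinite and avoids $U$.

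By Claim 2, the set $\Lambda$ contains a point $(\gamma,d)$ whose base $c$ lies in $C$. Every point of a compact minimal set is uniformly recurrent. So $c$ and the itinerary of $\gamma$ are uniformly recurrent. Since $\Lambda$ is infinite, so is the orbit of $c$. A late point on the orbit of $(\gamma,d)$ therefore satisfies the hypotheses of (W). To obtain case 3, it remains to show that the itinerary of $\gamma$ has a decidable set of factors.

By minimality and compactness, there is $m$ such that every point of $\Lambda$ shows all states of $D_\infty$ within $m$ steps. Take the set of points of $Y$ with this property. For each of the finitely many full minimal sets $M\ne\Lambda$, delete a clopen neighborhood of a point of $M$ with an algebraic base. Choose these neighborhoods to have algebraic endpoints and to miss $\Lambda$. The resulting set $Y'$ is clopen, has algebraic endpoints, and has $\Lambda$ as its only minimal subset.

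Let $y$ be any two-sided orbit in $Y'$. Its forward and backward accumulation sets both contain $\Lambda$. Claim 1 applies, with $y_0$ itself as the required point, and gives $y_0\in\alpha(y)$. As this holds for every two-sided orbit in $Y'$, Claim 3 shows that $\alpha(y)$ is minimal. Hence $y_0\in\alpha(y)=\Lambda$.

For a finite word $u$ of cells, let $[u]\subseteq\Omega\times D$ be the clopen set of points whose itinerary starts with $u$. The word $u$ is a factor of the itinerary of $\gamma$ exactly when $[u]$ meets $\Lambda$. By the previous paragraph and compactness, this holds exactly when, for every $n$, there is an orbit segment $y_{-n},\dots,y_n$ in $Y'$ with $y_0\in[u]$.

For each $n$, this last condition can be decided by taking images and intersections of finitely many intervals with algebraic endpoints. So the non-factors are recursively enumerable. The factors are also recursively enumerable, because the itinerary is computable. The set of factors is therefore decidable, the point $c$ is exceptional, and case 3 holds. ∎
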